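# No conjugate gradient parameter of the usual sign improves the worst-case rate of steepest descent on convex functions under exact line searches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonlinear conjugate gradient methods with exact line searches are studied on convex functions with $L$-Lipschitz gradient whose initial level set lies within distance $R$ of a minimizer. The conjugate gradient parameter may be any deterministic function of all the iterates, function values and gradients seen so far, provided that it is nonnegative whenever the Hestenes–Stiefel parameter is positive. It is proved that, for every such method and every $N$, there is a function of $O(\log(N+1))$ variables on which the error of the $N$th iterate is at least a constant multiple of $LR^2/N$. The result covers the classical methods, their hybridizations and steepest descent restarts, and the scaled memoryless BFGS methods based on shifted secant equations. A matching upper bound $4LR^2/N$ is established for a subclass containing the modified scaled method of Babaie-Kafaki and Ghanbari.

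## 1 Introduction

For minimizing a smooth function $f:\mathbb{R}^n\to\mathbb{R}$, a conjugate gradient (CG) method generates the iterates

$$x_{k+1}=x_k+s_k,\quad s_k=\alpha_kd_k,\quad k=0,1,\dots, \tag{1.1}$$

along the directions

$$d_0=-g_0,\quad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1.2}$$

where $g_k=\nabla f(x_k)$. We write $f_k=f(x_k)$ and $y_k=g_{k+1}-g_k$, and $\|\cdot\|$ denotes the Euclidean norm. Throughout, the line search is exact, that is, $\alpha_k$ minimizes $f(x_k+\alpha d_k)$. Hence,

$$g_{k+1}^Td_k=0,\qquad d_k^Ty_k=\|g_k\|^2. \tag{1.3}$$

Much of the literature on CG methods is devoted to the choice of $\beta_k$ [8]. One source of choices is Andrei's scaled memoryless BFGS direction $-Q_{k+1}g_{k+1}$ [1], where

$$Q_{k+1}=\theta_{k+1}I-\theta_{k+1}\frac{v_ks_k^T+s_kv_k^T}{s_k^Tv_k}+\left(1+\theta_{k+1}\frac{v_k^Tv_k}{s_k^Tv_k}\right)\frac{s_ks_k^T}{s_k^Tv_k}, \tag{1.4}$$

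with $\theta_{k+1}>0$ and $v_k=y_k$. Modified secant equations lead to the vectors

$$v_k=y_k+h_ks_k,\quad h_k\ge0. \tag{1.5}$$

Babaie-Kafaki [2] computed $h_k$ from function values, following Zhang et al. [16]. Babaie-Kafaki and Ghanbari [3] used the equation of Li and Fukushima [10], in which $h_k$ is a multiple of a power of $\|g_k\|$. By (1.3), all these methods generate the iterates of (1.1)–(1.2) with

$$\beta_k=\frac{g_{k+1}^Ty_k}{d_k^Ty_k+h_kd_k^Ts_k}. \tag{1.6}$$

The choice $h_k=0$ gives the Hestenes–Stiefel parameter $\beta_k^{HS}$.

It is natural to ask whether some modification of this kind, or some other formula, carries the efficiency of the linear CG method over to general convex functions. On such functions, the error after $N$ iterations is $O(1/N)$ for steepest descent and $O(1/N^2)$ for Nesterov's method [12]. The latter rate is also attainable with low-dimensional subspace searches [6], with two line searches per iteration [13], or by switching between CG and accelerated gradient steps [9]. None of these methods has the form (1.1)–(1.2).

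In the negative direction, Nemirovsky and Yudin [11] showed that particular classical CG methods miss the optimal rate on strongly convex functions. Das Gupta et al. [5] obtained computer-assisted worst-case bounds and examples for the Fletcher–Reeves and Polak–Ribière–Polyak methods. These results concern individual formulas, and leave open the possibility that a better formula exists.

Here, we exclude this possibility for all deterministic rules satisfying a sign condition shared by the standard formulas. To our knowledge, the only lower bound previously available for this whole class is the general one of order $1/N^2$ [11]. In Section 2, we state our lower bound and prove a matching upper bound. Section 3 contains the construction which proves the lower bound. Conclusions are drawn in Section 4.

## 2 Worst-case rate of the conjugate gradient methods

We consider problems satisfying the following assumptions, for given $L,R>0$.

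**Assumption A1:** The level set $\{x\mid f(x)\le f(x_0)\}$ lies within distance $R$ of a minimizer $x^*$ of $f$. We write $f^*=f(x^*)$.

**Assumption A2:** The function $f$ is convex and differentiable, and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb{R}^n$.

**Definition 2.1.** A CG method is *admissible* if $\beta_k$ is a deterministic function of $(x_j,f_j,g_j)_{0\le j\le k+1}$ such that

$$g_{k+1}^Ty_k>0\ \Longrightarrow\ \beta_k\ge0. \tag{2.1}$$

The rule may also depend on $n$, $L$, $R$ and the total number $N$ of iterations.

No continuity is required of the rule, and its memory and cost are unrestricted. Every nonnegative parameter is admissible, including those of Fletcher–Reeves and Dai–Yuan. The Polak–Ribière–Polyak, Liu–Storey, Dai–Liao and Hager–Zhang parameters (see [8]) equal $\beta_k^{HS}$ under (1.3), so they are admissible too, as is (1.6). Maxima, minima and nonnegative combinations preserve (2.1). So do restarts with $\beta_k=0$, under any deterministic test.

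The following is our main result.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $L,R>0$, $N\ge1$ and $n\ge C\log(N+1)$. For every admissible CG method with exact line searches, there exist a uniformly convex function $f$ on $\mathbb{R}^n$ and a point $x_0$, satisfying Assumptions A1 and A2, such that*

$$f(x_k)-f^*\ge\frac{LR^2}{CN},\qquad k=0,\dots,N. \tag{2.2}$$

The modulus of uniform convexity is not prescribed; its positivity makes every line minimizer unique.

The bound is not caused by a lack of information. In dimension $O(\log N)$, cutting plane methods reduce the error by a factor $\exp(-\Omega(N/\log N))$ with $N$ gradient evaluations [11]. Moreover, in our construction $x^*=0$ and $f^*=0$ are fixed in advance, so the rule may know both. The obstacle is the recursion (1.2) itself.

We need the following interpolation result.

**Lemma 2.1.** [15, Theorem 4] *Let $0\le\mu<L$, and let finitely many triples $(x_i,f_i,g_i)$ be given. There is a $\mu$-strongly convex function with $L$-Lipschitz gradient taking the values $f_i$ and the gradients $g_i$ at the points $x_i$ if and only if, for all $i,j$,*

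$$f_i-f_j-g_j^T(x_i-x_j)\ge\frac{\|g_i-g_j\|^2+\mu L\|x_i-x_j\|^2-2\mu(g_i-g_j)^T(x_i-x_j)}{2(L-\mu)}.$$

Before proving Theorem 2.1, we show that its order is attained. The proof uses a classical recursion for $\|d_k\|$ (see, for example, [7]).

**Theorem 2.2.** *Suppose that Assumptions A1 and A2 hold. For any CG method with exact line searches and $|\beta_k|\le|\beta_k^{HS}|$, stopped if a minimizer is reached,*

$$f(x_N)-f^*\le\frac{4LR^2}{N}.$$

*Proof.* Let $\Delta_k=f_k-f^*$, and assume that $\Delta_N>0$. Put $P_k=\|d_k\|^2/\|g_k\|^2\ge1$ and $\zeta_k=\|y_k\|^2/\|g_k\|^2$. By (1.3) and the Cauchy–Schwarz inequality, $\zeta_kP_k\ge1$ and

$$P_{k+1}=1+\frac{\beta_k^2\|d_k\|^2}{\|g_{k+1}\|^2}\le1+\zeta_kP_k\le2\zeta_kP_k.$$

Since $P_0=1$, we get $\prod_{k<N}2\zeta_k\ge1$. The arithmetic–geometric mean inequality then gives $\sum_{k<N}\zeta_k\ge N/2$.

Lemma 2.1 with $\mu=0$ and (1.3) give $\|y_k\|^2\le2L(\Delta_k-\Delta_{k+1})$. Convexity gives $\Delta_k\le R\|g_k\|$. Therefore,

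$$\zeta_k\le2LR^2\left(\frac1{\Delta_{k+1}}-\frac1{\Delta_k}\right).$$

Summation yields $N/2\le2LR^2/\Delta_N$. ∎

Theorem 2.2 applies to steepest descent and to (1.6). So, under Assumptions A1 and A2 and with unrestricted dimension, the best worst-case error among all admissible methods is $\Theta(LR^2/N)$. The method of [3] attains it, and so does steepest descent.

## 3 Construction of a worst-case function

We use a resisting oracle in the sense of [11]. The triples $(x_k,f_k,g_k)$, $0\le k\le N$, are chosen in response to the method, and $f$ is obtained afterwards from Lemma 2.1.

The iterates will stay near the unit sphere, with nearly equal function values, while the minimizer is the origin. There are three kinds of steps.

- *Short* steps answer small changes of direction by small changes of the gradient, as in the jamming described by Powell [14].
- *Medium* steps renew the gradient, so that a later restart cannot substantially reverse the direction of travel.
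- *Long* steps run approximately along chords of the sphere and cancel the drift towards the origin.

### 3.1 The data

Fix $\varepsilon=10^{-4}$. Let $\gamma>0$ be a sufficiently small absolute constant, and put

$$J=\lceil\gamma^{-3}\rceil,\qquad b_k=(2+k/N)\varepsilon^3.$$

The number $K\ge\gamma^{-3}$ is chosen at the end. Constants in $O(\cdot)$ may depend on $\varepsilon$, but not on $\gamma$, $K$, $N$ or the method.

The iterates are grouped into *stages*, and each stage is divided into *blocks*. A medium step ends a block, and a long step ends a block and a stage. Step $k$ belongs to the block of $x_k$.

Let $X_m$ be the first iterate of stage $m$, reached by the step $\ell_mu_m$ with $\|u_m\|=1$. To start, choose orthonormal vectors $X_0=x_0$, $u_0$ and $u_{-1}$, and set $\ell_0=\gamma$ and $f_0=\gamma/4$. Define

$$p_m=(I-u_mu_m^T)(\gamma X_m+\gamma^{3/2}u_{m-1}). \tag{3.1}$$

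Each block of stage $m$ uses one *new vector*. This is a unit vector $e$ with two properties, whose existence is checked at the end:

- **(N1)** It is orthogonal to $X_l$, $u_l$, $u_{l-1}$ and the previously chosen new vectors of stage $l$, for all stages $l$ with $m-J\le l\le m$.
- **(N2)** It satisfies $|e^Tz|\le\gamma^6\|z\|$ for every previous iterate or gradient $z$.

Let $\mathcal{E}_m$ be the span of the new vectors of stage $m$. The gradients in this stage are

$$g_k=p_m+c_ku_m-q_k, \tag{3.2}$$

where $q_k\in\mathcal{E}_m$ is constant on each block. At the first iterate of the stage, $c_k=0$ and $q_k$ is a new vector.

We shall verify that $g_{k+1}^Ty_k>0$ at every step, so the method always returns $\beta_k\ge0$. Thus, within stage $m$, the direction $d_k$ is a positive multiple of

$$D_k=D_{k-1}-\omega_kg_k,\qquad\omega_k\in(0,\infty]. \tag{3.3}$$

At the first index of the stage, $D_{k-1}$ is understood to be $u_m$. The value $\omega_k=\infty$ means $d_k=-g_k$. It always leads to a long step, and quantities divided by $\|D_k\|$ are then understood as limits.

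We have the orthogonal decomposition $D_k=\chi_ku_m-T_kp_m+w_k$, where

$$\chi_k=\chi_{k-1}-\omega_kc_k,\quad T_k=T_{k-1}+\omega_k,\quad w_k=w_{k-1}+\omega_kq_k,$$

with the initial values $1$, $0$ and $0$ in each stage. Given $\omega_k$, we apply the first of the following rules whose condition holds.

**Short step.** If $\chi_k>0$ and $c_k+\omega_k\|g_k\|^2/\chi_k\le b_{k+1}$, set $q_{k+1}=q_k$ and

$$c_{k+1}=c_k+\frac{\omega_k\|g_k\|^2}{\chi_k},\quad s_k=\frac{c_{k+1}-c_k}{K\chi_k}D_k,\quad f_{k+1}=f_k-\frac{(c_{k+1}-c_k)^2}{2K}.$$

**Medium step.** If $\chi_k>\varepsilon^2\|D_k\|$, set $s_k=\gamma^3D_k$ and $f_{k+1}=f_k-5/K$. Begin a block with a new vector $e$ and

$$q_{k+1}=e+\varepsilon^3\chi_k\frac{w_k}{\|w_k\|^2},\qquad c_{k+1}=\varepsilon^3+\frac{T_k\|p_m\|^2}{\chi_k}.$$

**Long step.** Otherwise, put $u_{m+1}=D_k/\|D_k\|$, $t_m=T_k/\|D_k\|$ and

$$\ell_{m+1}=\varepsilon\ell_m+\begin{cases}3\gamma t_m,&\|X_m\|<1,\\ \tfrac32\gamma t_m,&\|X_m\|\ge1.\end{cases} \tag{3.4}$$

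Set $s_k=\ell_{m+1}u_{m+1}$ and $f_{k+1}=f_k-5/K$, and begin stage $m+1$.

In every case, $s_k$ is a positive multiple of $d_k$, and substitution gives $g_{k+1}^Ts_k=0$. In particular, $g_k^TD_{k-1}=0$, and so

$$\|D_k\|^2=\|D_{k-1}\|^2+\omega_k^2\|g_k\|^2,\qquad c_k\chi_k+\omega_k\|g_k\|^2=T_k\|p_m\|^2+q_k^Tw_k. \tag{3.5}$$

By (N1), the iterates and gradients of stage $l$ are orthogonal to $\mathcal{E}_m$ whenever $l<m\le l+J$.

### 3.2 Estimates for the data

The next two lemmas form one induction on the stages, the second supplying the hypothesis of the first.

**Lemma 3.1.** *Suppose that $\|X_m\|\le2$. For indices $i,k$ in stage $m$, the following statements hold.*

*(a) We have $0\le c_k\le b_k$, $1\le\|g_k\|^2\le3$ and $g_{k+1}^Ty_k>0$. If step $k$ is not long, then $\chi_k\ge\varepsilon^2/3$, $T_k\le2\varepsilon^{-3}$ and $\|D_k\|=O(1)$.*

*(b) The sum of the $\omega_k$ over a completed block is at least $\varepsilon^5/24$, and the stage has $O(1)$ blocks. Each iterate $x$ of the stage has the form*

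$$x=X_m+\sigma u_m-\sigma'p_m+w, \tag{3.6}$$

*with $\sigma,\sigma'\ge0$, $w\in\mathcal{E}_m$ and $\sigma+\sigma'+\|w\|=O(\gamma^3)$.*

*(c) If the stage is completed, then*

$$u_{m+1}=a_mu_m-t_mp_m+V_m,\qquad V_m\in\mathcal{E}_m,\quad\|V_m\|\le1, \tag{3.7}$$

*where $-3\varepsilon^3\le a_m\le\varepsilon^2$ and $1/3\le t_m\le3\varepsilon^{-3}$. If $a_m<0$, then $t_m\le19\varepsilon^{-2}$. Also, $\gamma/2\le\ell_{m+1}\le\bar\ell:=10\gamma\varepsilon^{-3}$.*

*(d) We have $g_i^Ts_k\le0$ for $i\le k$, and $g_i^Ts_k\ge0$ for $i>k$. If step $k$ ends the block of $x_i$, then $g_i^Ts_k\le-2\delta/N$, where $\delta\in(0,\gamma/2)$ depends only on $\gamma$.*

*Proof.* The numbers $c_k$ are nonnegative, and $q_k$ and $w_k$ have nonnegative coordinates with respect to the new vectors. Hence, $\chi_k$ is nonincreasing, the coordinates of $w_k$ are nondecreasing, and $\|g_k\|\ge\|q_k\|\ge1$. By (3.5), $\|D_k\|$ is nondecreasing and $\|D_k\|\ge\max\{1,\omega_k\}$. Also, $\|p_m\|\le3\gamma$.

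(a) We argue by induction on $k$, using (3.5).

- At a short step in the first block, $T_k=q_k^Tw_k\le3\varepsilon^3$, and so $\chi_k\ge1-9\varepsilon^6$.
- At a medium step, $\chi_k>\varepsilon^2$ and $\omega_k\le\|D_k\|<\varepsilon^{-2}$.
- At a short step in a block begun by the medium step $j$, we have $3\varepsilon^3\chi_k\ge q_k^Tw_k\ge q_k^Tw_j=\varepsilon^3\chi_j$.

This proves the bound on $\chi_k$.

Outside the first block, $c_k\ge\varepsilon^3$. So, as long as $\chi_k>0$, the weights outside the first block have sum at most $\varepsilon^{-3}$. Consequently, before the long step,

$$T_k\le3\varepsilon^3+\varepsilon^{-2}+\varepsilon^{-3}\le2\varepsilon^{-3},\qquad T_k\|p_m\|^2/\chi_k=O(\gamma^2)\le\varepsilon^3/2.$$

Every block therefore starts with $c_k\le3\varepsilon^3/2$, and $c_k\le b_k$ follows.

At the first medium step, the failure of the short step test and (3.5) give $\|w_k\|=q_k^Tw_k\ge\varepsilon^3\chi_k$. The inequality $\|w_k\|\ge\varepsilon^3\chi_k$ persists by monotonicity. Hence, $\|q_k\|^2\le2$, $\|g_k\|^2\le3$ and $\|D_k\|\le1+2T_k$.

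At a short step, $g_{k+1}^Ty_k=c_{k+1}(c_{k+1}-c_k)>0$. At any other step, $g_{k+1}=g'-e$, with the new vector $e$ orthogonal to $g'$ and $g_k$. Then

$$g_{k+1}^Ty_k=1+\|g'\|^2-g_k^Tg'\ge1-\|g_k\|^2/4>0.$$

(b) At a short step, $\omega_k\ge\varepsilon^2(c_{k+1}-c_k)/12$. At the end of a block, $\omega_k\|g_k\|^2>(b_{k+1}-c_k)(\chi_{k-1}-\omega_kc_k)$, which gives

$$\omega_k\ge\frac{\varepsilon^2(b_{k+1}-c_k)}{12}\ge\frac{\varepsilon^5}{12N}. \tag{3.8}$$

The sum over the block is thus at least $\varepsilon^2(2\varepsilon^3-3\varepsilon^3/2)/12$. The bound on $T_k$ now bounds the number of blocks.

Write $s_k=\tau_kD_k$. Over the short steps of one block,

$$\sum\tau_k\le9\varepsilon/K\le1/K\le\gamma^3. \tag{3.9}$$

A medium step has $\tau_k=\gamma^3$, and (3.6) follows.

(c) Let $k$ be the long step. Then $a_m=\chi_k/\|D_k\|\le\varepsilon^2$, and $\chi_k\ge-\omega_kc_k\ge-3\varepsilon^3\|D_k\|$.

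If $T_k<1$, then $\chi_k>1-3\varepsilon^3>\varepsilon^2\|D_k\|$, which is impossible. Hence, $t_m\ge T_k/(1+2T_k)\ge1/3$. In the other direction,

$$t_m\le1+T_{k-1}/\max\{1,\omega_k\}\le3\varepsilon^{-3}.$$

If $a_m<0$, then $\omega_k>\chi_{k-1}/c_k\ge1/(9\varepsilon)$, and the same estimate gives $t_m\le19\varepsilon^{-2}$. The bounds on $\ell_{m+1}$ follow inductively from (3.4).

(d) Any two gradients of the stage have a nonnegative inner product, which is at least $1$ if they belong to the same block. Since $g_i^TD_{i-1}=0$,

$$g_i^TD_k=-\sum_{j=i}^k\omega_jg_i^Tg_j\quad(i\le k),\qquad g_i^TD_k=\sum_{j=k+1}^{i-1}\omega_jg_i^Tg_j\quad(i>k).$$

This gives the signs. If step $k$ ends the block of $x_i$, then $-g_i^Ts_k$ is at least $\gamma^3\omega_k$ for a medium step, and at least $(\gamma/2)\omega_k/\|D_k\|$ for a long step. Since $\|D_k\|\le O(1)+2\omega_k$, the assertion follows from (3.8). ∎

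Below, $Y_m$ denotes the last iterate of a completed stage $m$. Thus, $Y_m=X_m+O(\gamma^3)$ and $X_{m+1}=Y_m+\ell_{m+1}u_{m+1}$. From (3.4) and Lemma 3.1(c),

$$\gamma t_m\le\tfrac23\ell_{m+1},\qquad|a_m|\ell_m\le\varepsilon\ell_{m+1}. \tag{3.10}$$

**Lemma 3.2.** *For all $m$ and $k$,*

$$0\le X_m^Tu_m\le2\ell_m,\qquad\|x_k\|^2=1+O(\gamma^2),\qquad g_k^Tx_k\ge\gamma/2,$$

*and*

$$p_m=\gamma X_m+\gamma^{3/2}u_{m-1}-r_mu_m,\qquad|r_m|\le\gamma^{3/2}. \tag{3.11}$$

*Proof.* We prove the first assertion by induction, together with

$$1-\bar\ell^2\le\|X_m\|^2\le1+3\bar\ell^2-\ell_m^2/4. \tag{3.12}$$

Both hold for $m=0$. Assume them for $m$. Then (3.11) follows from (3.1), since $r_m=\gamma X_m^Tu_m+\gamma^{3/2}u_{m-1}^Tu_m$ and $|u_{m-1}^Tu_m|\le\varepsilon^2$. In particular, $p_m^TX_m=\gamma+O(\gamma^{3/2})$.

Write $\ell=\ell_{m+1}$. By (3.7) and (3.10),

$$Y_m^Tu_{m+1}=a_mX_m^Tu_m-\gamma t_m+O(\gamma^{3/2})=-\gamma t_m+\vartheta\ell,\qquad|\vartheta|\le3\varepsilon.$$

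Hence, $X_{m+1}^Tu_{m+1}=(1+\vartheta)\ell-\gamma t_m\in[0,2\ell]$. Also,

$$\|X_{m+1}\|^2-\|X_m\|^2=\ell\big((1+\vartheta')\ell-2\gamma t_m\big),\qquad|\vartheta'|\le7\varepsilon.$$

If $\|X_m\|<1$, then $\gamma t_m\le\ell/3$, and this difference lies in $[0,2\ell^2]$. Otherwise, $2\gamma t_m=\frac43(\ell-\varepsilon\ell_m)$. The difference is then at least $-\ell^2$ and at most

$$-\left(\tfrac13-7\varepsilon\right)\ell^2+\tfrac43\varepsilon\ell\ell_m\le\tfrac14(\ell_m^2-\ell^2).$$

In both cases (3.12) is preserved.

Finally, (3.6) and (3.12) give the estimate of $\|x_k\|^2$, and

$$g_k^Tx_k=p_m^TX_m+c_ku_m^TX_m+O(\gamma^3)\ge\gamma/2.\qquad∎$$

The next lemma keeps later iterates inside the half-spaces determined by earlier gradients. Put $t^\pm=\max\{\pm t,0\}$, and define

$$\Phi_m(z)=z^TX_m+\gamma\varepsilon^{-2}(z^Tu_m)^++\tfrac12\ell_m(z^Tu_m)^-+\gamma^2(z^Tu_{m-1})^-.$$

**Lemma 3.3.** *Suppose that $|z^Te|\le\zeta$ for every new vector $e$ of stage $m$. Then every iterate $x$ of the stage satisfies $z^Tx\le\Phi_m(z)^++O(\zeta)$. If the stage is completed, then*

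$$\Phi_{m+1}(z)\le(1-\gamma^2/12)\,\Phi_m(z)^++O(\zeta).$$

*Proof.* The components in $\mathcal{E}_m$ in (3.6) and (3.7) contribute $O(\zeta)$, so it is enough to consider $\zeta=0$. Put $\xi=z^TX_m$, $\eta=z^Tu_m$ and $S=\Phi_m(z)-\xi$. Then

$$S\ge\tfrac14\gamma|\eta|+\gamma^2(z^Tu_{m-1})^-,$$

and (3.11) gives $-z^Tp_m\le-\gamma\xi+\gamma^{-1/2}S$. By (3.6),

$$z^Tx\le(1-\sigma'\gamma)\xi+O(\gamma^2)S\le(1-\sigma'\gamma)\Phi_m(z), \tag{3.13}$$

which proves the first assertion.

For the second, write $\ell=\ell_{m+1}$ and

$$\Psi(t)=\max\{(\ell+\gamma\varepsilon^{-2})t,\ \ell t/2\}.$$

This function is increasing and subadditive, and

$$\Phi_{m+1}(z)=z^TY_m+\Psi(z^Tu_{m+1})+\gamma^2\eta^-.$$

From (3.7),

$$\Psi(z^Tu_{m+1})\le\Psi(a_m\eta)+\Psi(-\gamma t_m\xi)+\Psi(t_m\gamma^{-1/2}S).$$

The last term is $O(\gamma^{1/2})S$. The middle term equals $-\kappa'\xi$, where $\gamma^2/12\le\kappa'=O(\gamma^2)$.

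The first term is nonpositive unless $a_m$ and $\eta$ have the same sign. If both are positive, it is at most $11\gamma\varepsilon^{-3}\varepsilon^2\eta\le11\varepsilon S$. If both are negative, Lemma 3.1(c) bounds it by

$$(58\gamma\varepsilon^{-2}+\varepsilon\ell_m)\,3\varepsilon^3|\eta|\le350\,\varepsilon\ell_m|\eta|\le700\,\varepsilon S.$$

We combine these bounds with $\gamma^2\eta^-\le4\gamma S$ and the first inequality of (3.13) for $x=Y_m$. This gives

$$\Phi_{m+1}(z)\le(1-\kappa)\xi+S/2\le(1-\kappa)\Phi_m(z),$$

where $\kappa=\kappa'+\sigma'\gamma\in[\gamma^2/12,1/2]$. ∎

Now, we can compare any two iterates from different blocks.

**Lemma 3.4.** *Let $i<j$, and let $x_i$ and $x_j$ lie in different blocks, in stages $l$ and $m$, respectively.*

*(a) If $m\le l+J$, then $g_i^T(x_i-x_j)\ge\delta/N$ and $g_j^T(x_j-x_i)>-1/K$.*

*(b) If $m>l+J$, then both inner products are at least $\gamma/4$.*

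*Proof.* (a) For $m=l$, this is Lemma 3.1(d). Let $l<m\le l+J$, so that Lemma 3.3 applies to $g_i$ and $-x_i$ with $\zeta=0$ in stages $l+1,\dots,m$.

Since $g_i^Tu_l=c_i\ge0$ and $g_i^Tu_{l+1}\le0$, Lemma 3.1(d) gives

$$\Phi_{l+1}(g_i)=g_i^TY_l+\tfrac12\ell_{l+1}g_i^Tu_{l+1}\le g_i^Tx_i-\delta/N.$$

The right side is positive by Lemma 3.2. So, Lemma 3.3 yields the first inequality.

For the second inequality, put $W_m=X_m-x_i$ and $A_m=u_m^TW_m$. By Lemma 3.1(d), (3.2) and (N1),

$$g_j^T(x_j-x_i)\ge g_j^TW_m=p_m^TW_m+c_jA_m. \tag{3.14}$$

We first show that

$$\ell_m/4\le A_m\le2\ell_m,\qquad l<m\le l+J. \tag{3.15}$$

Since $\Phi_{l+1}(-x_i)=-1+O(\gamma)<0$, Lemma 3.3 gives $x_i^TX_m\ge0$. Together with Lemma 3.2, this shows that

$$X_m^TW_m=\tfrac12\|W_m\|^2+O(\gamma^2),\qquad X_m^TW_m\le1+O(\gamma^2). \tag{3.16}$$

Now, $A_{l+1}=\ell_{l+1}+O(\gamma^3)$, while (3.7) and (3.11) give

$$A_{m+1}=\ell_{m+1}+a_mA_m-\gamma t_mX_m^TW_m+O(\gamma^{3/2}).$$

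If (3.15) holds for $m$, then (3.10) and (3.16) place $A_{m+1}$ between $(\frac13-3\varepsilon)\ell_{m+1}$ and $(1+3\varepsilon)\ell_{m+1}$. This proves (3.15).

In view of (3.14), it remains to show that $p_m^TW_m>-1/K$. Let

$$\bar u=(I-u_mu_m^T)u_{m-1}=u_{m-1}-a_{m-1}u_m.$$

*Case 1: $m\ge l+2$.* From (3.1), (3.15) and (3.16),

$$p_m^TW_m=\tfrac12\gamma\|W_m\|^2+\gamma^{3/2}\bar u^TW_m+O(\gamma^3).$$

This is positive if $\|W_m\|\ge4\gamma^{1/2}$. Otherwise, $\|W_{m-1}\|=O(\gamma^{1/2})$, and so $p_{m-1}^TW_{m-1}=O(\gamma^{3/2})$. Using $\bar u^Tu_m=0$, (3.7) and (3.15), we get

$$\bar u^TW_m=\bar u^TW_{m-1}+O(\gamma^3)=(1-a_{m-1}^2)A_{m-1}+O(\gamma^{3/2})\ge\gamma/10.$$

Hence, $p_m^TW_m\ge\gamma^{5/2}/10-O(\gamma^3)>0$.

*Case 2: $m=l+1$.* Let $k^*$ be the long step of stage $l$. Since $p_m^Tu_m=0$,

$$p_m^TW_m=\sum_{k=i}^{k^*-1}\tau_k\,p_m^TD_k.$$

By (3.9), the terms from the last block of stage $l$ have total absolute value $O(\gamma)/K<1/K$. We show that all the other terms are positive.

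Let $k$ belong to an earlier block. Since $X_m-X_l$, $X_l^TD_k$ and $X_m^Tu_m$ are $O(\gamma)$, (3.1) gives

$$p_m^TD_k=\gamma^{3/2}\bar u^TD_k+O(\gamma^2),\qquad\bar u^TD_k\ge\chi_k-|a_l|\,\|D_k\|.$$

The block of $x_k$ ends with a medium step, so monotonicity gives $\chi_k>\varepsilon^2\|D_k\|$. If $a_l<0$, it follows that $\bar u^TD_k\ge\varepsilon^2-3\varepsilon^3$. If $a_l\ge0$, then $a_l\|D_k\|\le a_l\|D_{k^*}\|=\chi_{k^*}$. The coefficients $c$ in the last block are at least $\varepsilon^3$, so Lemma 3.1(b) gives

$$\bar u^TD_k\ge\chi_k-\chi_{k^*}\ge\varepsilon^8/24.$$

In either case, $p_m^TD_k>0$ for small $\gamma$.

(b) Let $z\in\{\pm g_i,\pm x_i\}$. Then $\Phi_{l+1}(z)\le3$. By (N2), Lemma 3.3 applies in all the later stages with $\zeta=2\gamma^6$. Therefore,

$$\Phi_m(z)\le3(1-\gamma^2/12)^J+O(\gamma^4)\le\gamma^3.$$

It follows that $|z^Tx|\le2\gamma^3$ for every iterate $x$ of stage $m$. Adding the bounds for $z$ and $-z$ also gives $|z^Tu_m|=O(\gamma^2)$.

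Thus, $|g_i^Tx_j|\le2\gamma^3$. From (3.2), (3.11) and (N2), we also have $|g_j^Tx_i|=O(\gamma^{3/2})$. The assertion follows because $g_i^Tx_i$ and $g_j^Tx_j$ are at least $\gamma/2$. ∎

### 3.3 Proof of Theorem 2.1

First, we check that the new vectors exist. Condition (N1) leaves a subspace of dimension $n'\ge n-O(J)$. For each $z$, a uniformly distributed unit vector in this subspace violates (N2) with probability at most $2\exp(-n'\gamma^{12}/2)$ [4, Lemma 2.2]. There are at most $2N+2$ vectors $z$. Hence, a suitable vector exists if $n\ge C\log(N+1)$ and $C$ is large enough.

Let $K=C_1N$, with $C_1$ a sufficiently large constant depending only on $\gamma$. Each step decreases the function value by at most $5/K$, so

$$\gamma/8\le f_k\le\gamma/4,\qquad0\le k\le N. \tag{3.17}$$

Add the triple $(x^*,f^*,g^*)=(0,0,0)$ to the data. We claim that every ordered pair of different triples satisfies

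$$f_i-f_j-g_j^T(x_i-x_j)>\frac{\|g_i-g_j\|^2}{4K}. \tag{3.18}$$

The right side is at most $4/K$. There are four cases.

1. *One point is $x^*$.* By (3.17) and Lemma 3.2, the left side is at least $\gamma/8>4/K$.

2. *The points lie in the same block of stage $m$.* By the definition of a short step, the data of this block are those of a quadratic function with Hessian $Ku_mu_m^T$. The left side equals $\|g_i-g_j\|^2/(2K)$, and $g_i\ne g_j$.

3. *The stage numbers differ by more than $J$.* By Lemma 3.4(b) and (3.17), the left side is at least $\gamma/8$.

4. *The points lie in different blocks, and the stage numbers differ by at most $J$.* If $i<j$, then $f_i-f_j\ge5/K$, and Lemma 3.4(a) shows that the left side exceeds $4/K$. If $i>j$, the two points are separated by $O(J)$ blocks, each of which decreases the function value by at most $6/K$. By Lemma 3.4(a), the left side is at least $\delta/N-O(J)/K$. This exceeds $4/K$ for large $C_1$.

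The finitely many inequalities (3.18) are strict. So, the conditions of Lemma 2.1 hold with the Lipschitz constant $2K$ and some $\mu>0$. Let $F$ be the resulting function, and put

$$\tilde f(x)=F(x)+K\big((\|x\|-2)^+\big)^2.$$

This function is uniformly convex, interpolates the same data, and has a $4K$-Lipschitz gradient. Its minimum value $0$ is attained at the origin. Since $F\ge0$ and $f_0=\gamma/4<K$, its initial level set lies in the ball of radius $3$.

Each $x_{k+1}$ lies on the search ray from $x_k$ and satisfies $g_{k+1}^Td_k=0$. It is therefore the unique minimizer of $\tilde f$ on that line. By induction, the method applied to $\tilde f$ generates exactly the constructed iterates.

Finally, define

$$f(x)=\frac{LR^2}{36K}\,\tilde f\!\left(\frac{3x}{R}\right).$$

The scaling factors are known before the construction starts, and they preserve (2.1). So, we carry out the construction with the rescaled data supplied to the given rule. The function $f$, with the rescaled starting point, satisfies Assumptions A1 and A2. By (3.17), its values at the iterates of the method exceed $f^*$ by at least $\gamma LR^2/(288C_1N)$. This proves (2.2). ∎

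## 4 Conclusions and future work

The best worst-case rate of admissible CG methods with exact line searches has been determined for convex functions with Lipschitz gradient and bounded level set. It is $\Theta(LR^2/N)$, and the lower bound already holds in logarithmic dimension. In this setting, no choice of the scaling in (1.4), of the shift in (1.5), or of a deterministic steepest descent restart test improves the order of steepest descent. The method of [3] is optimal in the admissible class up to a constant factor.

The lower bound concerns the iterates themselves, not their averages. The worst-case function depends on the rule and on $N$, and the constant $C$ obtained here is very large. Methods retaining a second direction, such as those with Beale restarts, are outside the class.

Three questions are left open:

- Can randomized rules, or rules which deliberately violate (2.1), be faster?
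- What is the best rate under Wolfe line searches? The exact steps of our example need not satisfy a sufficient decrease condition with a fixed constant.
- What is the best rate for uniformly convex functions with a prescribed condition number?
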